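# Passivity and Global Recursive Estimation in Hidden Markov Models with a Known or Gaussian Sensor

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the on–line identification of a finite–state hidden Markov model (HMM) driven by an arbitrary feedback input, when one component of the observation has known and linearly independent conditional densities. We show that the adaptive Bayes filter is passive, with relative entropy as storage function, so that a weighted regression on the filter needs no positive real condition. Firstly, we give an explicit recursion, as cheap as the filter itself, whose expected cumulative Kullback–Leibler prediction error is $O(\sqrt n\log n)$, whatever the transition probabilities and the feedback law. Secondly, for transition probabilities with a known positive lower bound, a least squares version attains $O(\log n)$ without any excitation, and a slightly weaker a.s. bound also holds for Gaussian observations with unknown distinct levels. For an ordinary HMM, this version converges a.s. to the true parameter from every initial value, and a recursive correction makes it asymptotically efficient.

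## 1 Introduction

We address the problem of tuning the filter of a partially observed Markov chain while it runs. LeGland and Mevel [11] analysed two algorithms for this purpose, the recursive maximum likelihood estimator (RMLE) and the recursive conditional least squares estimator (RCLSE). Both approach the stationary points of a contrast function, and both are asymptotically normal *provided* their limit is the true parameter. Tadić [20] proved that a stable RMLE trajectory converges to a single stationary point in analytic models. An early analysis of a special model, motivated by adaptive control, is due to Arapostathis and Marcus [1]. The proviso is a real restriction: in Section 3 we find false local minima of both contrasts in the example of [11], once the noise is large.

For linear systems, the classical alternative is extended least squares. One regresses on the output of the adaptive filter and ignores its dependence on the parameter. This works globally, even in closed loop, under a positive real condition on the unknown system, see Ljung [13] and Lai and Wei [10]. Ford and Moore [5] proposed such a scheme for HMM's, together with a prediction error scheme for which they gave a local analysis.

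In this paper we obtain a global theory for HMM's, in which *no positive real condition is needed*. We make three changes to the RCLSE. The observation is replaced by an unbiased estimate of the state indicator, each residual is divided by the predicted probability, and the derivative of the filter is dropped. The resulting direction satisfies a dissipation inequality (Proposition 1.3), with the following consequences.

- With a known and linearly independent sensor, every controlled HMM can be predicted and filtered with vanishing average error, at the cost of one filter. The constants are polynomial in the dimensions and in the conditioning of the sensor. Neither ergodicity, nor filter stability, nor exploration is assumed (Theorem 2.1).
- If the transition probabilities have a known positive lower bound, the cumulative error is logarithmic. Up to a small loss, Gaussian levels may then be unknown (Theorem 2.3).
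- For an ordinary HMM under the same assumptions, we obtain efficiency with no proviso on the limit (Theorem 2.4).

For an ergodic HMM without inputs, consistency is already available from moments, see Kontorovich, Nadler and Weiss [9] and Mattila, Krishnamurthy and Wahlberg [14]. An off–line Newton step then gives efficiency [15]. Russo, Metelli and Restelli [18] extend moment methods to controlled models with a known sensor and positive transitions, where the input is chosen before the current state is measured. When the input depends on that measurement, sorting the data by input biases the moments. Golowich, Moitra and Rohatgi [7] allow an unknown sensor, but their learner chooses the inputs and runs in quasi–polynomial time. To our knowledge, Theorems 2.1 and 2.3 are the first guarantees of their kind for polynomial–time algorithms under arbitrary feedback.

Several tools are borrowed. Relative entropy was used to control wrong or approximate filters by Clark, Ocone and Coumarbatch [4] and by Boyen and Koller [3]. Unbiased state estimates are standard in universal filtering [21], and Sun et al. [19] train a filter on its own output. Our gains come from the logarithmic barrier method [6] and from the on–line Newton method [8].

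### 1.1 Statistical model

The state $X_n$ takes values in $S=\{1,\dots,N\}$. At each time $n\ge1$ we observe $Y_n\in\mathbf R^d$ and an auxiliary output $Z_n$ in a finite set $\mathcal Z$. Let $\mathcal F_0$ be an initial $\sigma$–field, which may carry randomization, and put
$$\mathcal F_n=\mathcal F_0\vee\sigma(Y_k,Z_k,\ k\le n),\qquad \mathcal G_n=\mathcal F_n\vee\sigma(X_k,\ k\le n).$$
The input $U_n$ is *any* $\mathcal F_n$–measurable variable with values in a finite set $\mathcal U$. The rule which produces it need not be known.

Let $M=N|\mathcal Z|$ and $p=NM|\mathcal U|$. A parameter $\theta\in\mathbf R^p$ is the list of the entries of $N\times M$ matrices $Q_\theta(a)$, $a\in\mathcal U$, whose columns are indexed by pairs $(j,z)$. For the true value $\alpha$ these matrices are stochastic, and
$$\mathbf P[X_{n+1}=j,\ Z_{n+1}=z,\ Y_{n+1}\in dy\mid\mathcal G_n]=Q_\alpha(U_n)^{X_n,(j,z)}\ b^j(y)\,\lambda(dy),$$
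where $b=(b^1,\dots,b^N)^*$ are probability densities with respect to a $\sigma$–finite measure $\lambda$. Thus the law of $Z_n$ is part of the unknown parameter, and is subject to no rank condition.

We say that there is *no input* if $|\mathcal U|=1$. If also $|\mathcal Z|=1$, the model is *ordinary*, as in [11]. We write $^*$ for transposition, $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and product, $\|\cdot\|$ for the $\ell^1$ norm, and $\mathbf 1=(1,\dots,1)^*$.

**Assumption A :** The densities $b^1,\dots,b^N$ are known, and linearly independent in $L^1(\lambda)$.

There is then a bounded function $\psi:\mathbf R^d\to\mathbf R^N$ such that $\int\psi\,b^*\,d\lambda=I$, for instance
$$\psi=\Gamma^{-1}\frac{b}{\mathbf 1^*b},\qquad\Gamma=\int\frac{b\,b^*}{\mathbf 1^*b}\,d\lambda, \tag{1}$$
with $0/0=0$. Indeed $\Gamma$ is positive definite. We put $\kappa=\sup|\psi|\ge1$.

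**Example 1.1** If $Y_n$ reveals $X_n$ with probability $\rho$ and is blank otherwise, one can take $\psi^j(y)=\mathbf 1_{\{y=j\}}/\rho$ and $\kappa=1/\rho$. If $Y_n$ is removed altogether, the model contains the noisy parity problem, see Mossel and Roch [16].

**Example 1.2** Gaussian densities $\mathcal N(h^j,I)$ with distinct levels $h^j$ are linearly independent.

The next two assumptions are not used in Theorem 2.1. The first is an alternative to Assumption A.

**Assumption A' :** $b^j$ is the $\mathcal N(h^j,I)$ density, where the levels $h=(h^j)$ are unknown, and their first coordinates increase strictly with $j$.

Any distinct levels satisfy this condition a.s., after a random rotation and a relabelling of the states.

**Assumption B :** $\alpha$ belongs to a known compact convex set $\Theta$, on which all the matrices $Q_\theta(a)$ are stochastic, with entries at least $\varepsilon>0$.

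### 1.2 Prediction filters

Let $u_n^\bullet$ and $m_{n+1}^\bullet=Q_\alpha^*(U_n)u_n^\bullet$ be the conditional laws of $X_n$ and of $(X_{n+1},Z_{n+1})$ given $\mathcal F_n$.

Let $\theta_n$ be an $\mathcal F_n$–measurable parameter with positive entries, not necessarily stochastic. Let $b_n$ be an $\mathcal F_n$–measurable estimate of $b$, equal to $b$ under Assumption A and Gaussian under Assumption A'. The *adaptive filter* starts from the uniform law $u_0$, and is defined by
$$m_{n+1}=Q^*_{\theta_n}(U_n)\,u_n,\qquad u_{n+1}^j=\frac{m_{n+1}^{j,Z_{n+1}}\,b_n^j(Y_{n+1})}{\sum_i m_{n+1}^{i,Z_{n+1}}\,b_n^i(Y_{n+1})}. \tag{2}$$
Put $\nu_n=\mathbf 1^*m_n$ and $\bar m_n=m_n/\nu_n$. The true and the estimated predictive densities of $(Z_{n+1},Y_{n+1})$ are
$$f^\bullet_{n+1}(z,y)=\sum_j m_{n+1}^{\bullet\,j,z}\,b^j(y),\qquad f_{n+1}(z,y)=\sum_j\bar m_{n+1}^{j,z}\,b_n^j(y).$$
The prediction error and the storage function are the relative entropies
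$$K_n=\mathrm{KL}(f_n^\bullet\,\|\,f_n),\qquad V_n=\mathrm{KL}(u_n^\bullet\,\|\,u_n).$$
Notice that $V_0\le\log N$, and that $\mathbf E\sum_{k\le n}K_k$ is the expected loss of log–likelihood relative to the true model.

Quotients of vectors are taken componentwise. Let $\bar H_{n+1}\in\mathbf R^p$ have the block
$$u_n\Big(\frac{m^\bullet_{n+1}-m_{n+1}}{m_{n+1}}\Big)^*$$
in position $U_n$, and zero blocks elsewhere. Finally put $\tilde m_{n+1}=Q_\alpha^*(U_n)u_n$, and
$$\varphi(t)=t-1-\log t\ \ge\ \frac{(t-1)^2}{2\max(1,t)}. \tag{3}$$

**Proposition 1.3** [passivity] *For any such sequence $(\theta_n,b_n)$,*
$$K_{n+1}+\mathbf E[V_{n+1}\mid\mathcal F_n]-V_n+\varphi(\nu_{n+1})+\sum m^\bullet_{n+1}\,\varphi\Big(\frac{\tilde m_{n+1}}{m_{n+1}}\Big)\le\langle\bar H_{n+1},\alpha-\theta_n\rangle+\beta_n, \tag{4}$$
*where $\beta_n=\max_j\mathrm{KL}(b^j\|b_n^j)$, and the sum runs over the nonzero components of $m_{n+1}^\bullet$.*

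**Proof.** We drop the index $n+1$. Consider the two laws $m^{\bullet\,j,z}b^j(y)$ and $\bar m^{j,z}b^j_n(y)$ of the triple $(j,z,y)$. We apply the chain rule for relative entropy twice, conditioning on $(z,y)$ and on $(j,z)$. This gives
$$K+\mathbf E[V\mid\mathcal F_n]=\mathrm{KL}(m^\bullet\|\bar m)+\sum_{j,z}m^{\bullet\,j,z}\,\mathrm{KL}(b^j\|b_n^j).$$
In particular every $V_n$ is a.s. finite.

The laws $m^\bullet$ and $\tilde m$ are the images of $u_n^\bullet$ and $u_n$ under the same Markov kernel, so $\mathrm{KL}(m^\bullet\|\tilde m)\le V_n$. Subtracting,
$$K+\mathbf E[V\mid\mathcal F_n]-V_n\le\sum m^\bullet\log\frac{\tilde m}{m}+\log\nu+\beta_n .$$
On the other hand,
$$\langle\bar H,\alpha-\theta_n\rangle=\sum\Big(\frac{m^\bullet}{m}-1\Big)(\tilde m-m)=\sum m^\bullet\Big(\frac{\tilde m}{m}-1\Big)+\nu-1 .$$
The last two displays give (4). $\square$

For a frozen parameter in a stationary regime, with $b_n=b$, the terms in $V$ cancel on average. The product of the mean of $\bar H$ with $\alpha-\theta$ is then at least the Kullback–Leibler contrast at $\theta$. This holds even at a false local minimum of that contrast.

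**Lemma 1.4** *Under Assumption A,*
$$\|m^\bullet_{n+1}-\bar m_{n+1}\|\le\kappa\sqrt{2NK_{n+1}},\qquad\mathbf E\big[\|u_{n+1}^\bullet-u_{n+1}\|\mid\mathcal F_n\big]\le2\kappa\sqrt{2NK_{n+1}} .$$

**Proof.** We have $m^{\bullet\,j,z}-\bar m^{j,z}=\int\psi^j(y)\,(f^\bullet-f)(z,y)\,\lambda(dy)$ and $\|\psi\|\le\kappa\sqrt N$. The first bound is therefore Pinsker's inequality.

Regard $u^\bullet$ and $u$ as functions of $(z,y)$. Then
$$f^\bullet\|u^\bullet-u\|\le\|f^\bullet u^\bullet-fu\|+|f-f^\bullet|\le2\|f^\bullet u^\bullet-fu\|,$$
and the right side integrates to $2\|m^\bullet-\bar m\|$. $\square$

## 2 Recursive identification algorithms

The vector $\bar H_{n+1}$ involves the unknown true filter, but it is *affine* in $m_{n+1}^\bullet$. It can therefore be estimated without bias. Let $\psi_n=\psi$ under Assumption A, and let $\psi_n$ be built from $b_n$ by (1) under Assumption A'. Define
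$$\Psi_{n+1}^{j,z}=\psi_n^j(Y_{n+1})\,\mathbf 1_{\{Z_{n+1}=z\}},\qquad r_{n+1}=\frac{\Psi_{n+1}-m_{n+1}}{m_{n+1}} .$$
Let $H_{n+1}\in\mathbf R^p$ have the block $u_nr_{n+1}^*$ in position $U_n$, and zero blocks elsewhere. Under Assumption A,
$$\mathbf E[\Psi_{n+1}\mid\mathcal F_n]=m_{n+1}^\bullet,\qquad\mathbf E[H_{n+1}\mid\mathcal F_n]=\bar H_{n+1}. \tag{5}$$
The two estimators below follow the direction $H_{n+1}$ with different gains.

### 2.1 The first order estimator

Start from any deterministic $s_0\in[0,\infty)^p$, and set, componentwise,
$$\theta_n=\frac1{1+\gamma_ns_n},\qquad s_{n+1}=(s_n-H_{n+1})^+, \tag{6}$$
where
$$\gamma_n=\frac1G\sqrt{\frac p{n+2p}},\qquad G^2=2(M+\kappa^2).$$
Only the block $U_n$ is needed at time $n$. Apart from the evaluation of $b$ and $\psi$, one step of (2) and (6) takes $O(NM)$ operations.

**Theorem 2.1** *Under Assumption A alone, for every $\alpha$, every initial law and every feedback law, the following hold for all $n\ge1$.*

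*(i) The prediction errors satisfy*
$$\mathbf E\sum_{k=1}^nK_k\le B_n:=1+\log N+\|s_0\|+G\sqrt{p(n+2p)}\,\big(2+\log(Mn)\big).$$

*(ii) The adaptive filter satisfies*
$$\frac1n\,\mathbf E\sum_{k=1}^n\|u_k-u_k^\bullet\|\le2\kappa\sqrt{2NB_n/n}.$$

*(iii) If moreover there is no input and the chain $\{X_n\}$ is irreducible, then $\frac1n\sum_{k<n}\theta_k\to\alpha$ a.s.*

**Proof.** *(i)* Let $c$ be the entry $(i,(j,z))$ of the block $U_k$. Then
$$\theta_k^cH_{k+1}^c=\frac{u_k^i\,\theta_k^c}{m_{k+1}^{j,z}}\,\big(\Psi_{k+1}^{j,z}-m_{k+1}^{j,z}\big).$$
The fractions are nonnegative and sum to one over $i$. Since $0<m^{j,z}_{k+1}\le1$ and $\gamma_k\le1/(2\kappa)$, we get
$$\gamma_k\theta_k^cH_{k+1}^c\le\tfrac12,\qquad\sum_c(\theta_k^cH_{k+1}^c)^2\le|\Psi_{k+1}-m_{k+1}|^2\le G^2. \tag{7}$$

Fix $n$, and put $\bar\alpha=\max(\alpha,1/(Mn))$ componentwise. For a given component $c$, let
$$\Phi_\gamma(s)=\bar\alpha^cs-\gamma^{-1}\log(1+\gamma s),\qquad s>-1/\gamma .$$
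This function has three properties.

- It is nonincreasing for $s\le0$, so $\Phi_\gamma(s^+)\le\Phi_\gamma(s)$.
- For $s\ge0$, it is nondecreasing in $\gamma$.
- For $s\ge0$, we have $\gamma^{-1}\log\bar\alpha^c\le\Phi_\gamma(s)\le s$.

We omit the superscript $c$. We have $1+\gamma_k(s_k-H_{k+1})=(1+\gamma_ks_k)(1-\gamma_k\theta_kH_{k+1})$, and $-\log(1-t)\le t+t^2$ for $t\le\frac12$. The first two properties then give
$$\Phi_{\gamma_{k+1}}(s_{k+1})-\Phi_{\gamma_k}(s_k)\le-(\bar\alpha-\theta_k)H_{k+1}+\gamma_k(\theta_kH_{k+1})^2 .$$
Summing over $c$ and $k$, and using (7) and the third property,
$$\sum_{k<n}\langle H_{k+1},\bar\alpha-\theta_k\rangle\le\|s_0\|+\frac{p\log(Mn)}{\gamma_n}+G^2\sum_{k<n}\gamma_k\le B_n-1-\log N .$$

By induction, $s_k$, $1/m_k$ and $H_k$ are bounded for each fixed $k$, so we may take expectations and use (5). The entries of $\bar\alpha-\alpha$ lie in $[0,1/(Mn)]$, and $m^\bullet/m-1\ge-1$. Hence $\langle\bar H_{k+1},\bar\alpha-\alpha\rangle\ge-1/n$. Summing (4), with $\beta_k=0$, we obtain
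$$\mathbf E\sum_{k=1}^n\big(K_k+\varphi(\nu_k)\big)\le B_n. \tag{8}$$

*(ii)* This follows from (8), Lemma 1.4 and the Cauchy–Schwarz inequality.

*(iii)* Let $\Delta_k=Q_{\theta_k}-Q_\alpha$ and $\rho_n=n^{3/4}\log^{1/2}n$. We have
$$\Delta_k^*u_k^\bullet=Q^*_{\theta_k}(u_k^\bullet-u_k)+(m_{k+1}-\bar m_{k+1})+(\bar m_{k+1}-m^\bullet_{k+1}).$$
By (3), $\|m_k-\bar m_k\|=|\nu_k-1|\le\sqrt{2M\varphi(\nu_k)}$. So (8) and Lemma 1.4 give $\mathbf E\sum_{k\le n}\|\Delta_k^*u_k^\bullet\|=O(\rho_n)$.

In one step, an entry $\theta$ is divided by $1-\gamma_k\theta H$, truncated at $1$, and multiplied by a factor in $[1,\gamma_k/\gamma_{k+1}]$. By (7), $|\theta_{k+1}-\theta_k|\le Ck^{-1/2}$ for a deterministic $C$. In sums over $k\le n$, we may therefore shift the index of $\Delta_k$ by a bounded amount, at a cost $O(\sqrt n)$.

Let $e_i$ be the $i$–th basis vector, and let $\delta_k^i$ be the $\ell^1$ norm of row $i$ of $\Delta_k$. We have
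$$\mathbf E[\psi^i(Y_k)\,u_k^\bullet\mid\mathcal F_{k-1}]=\mathbf E[\psi^i(Y_k)\,e_{X_k}\mid\mathcal F_{k-1}]=\mathbf P[X_k=i\mid\mathcal F_{k-1}]\,e_i .$$
Applying $\Delta_{k-1}^*$ and taking norms yields $\mathbf E\sum_{k\le n}\delta^i_{k-1}\mathbf 1_{\{X_k=i\}}=O(\rho_n)$. After shifting indices,
$$\mathbf E\sum_{k\le n}\delta_k^i\sum_{l=1}^N\mathbf 1_{\{X_{k+l}=i\}}=O(\rho_n).$$
By irreducibility, the conditional mean of the inner sum given $\mathcal G_k$ is bounded away from zero. Hence $\mathbf E\sum_{k\le n}\delta_k^i=O(\rho_n)$. Markov's inequality and the Borel–Cantelli lemma, along the powers of two, show that $\sum_{k\le n}\delta_k^i=O(n^{7/8})$ a.s. $\square$

### 2.2 The least squares estimator

Under Assumption A' we first need estimates of the levels. The classical method of moments [12] provides them, and it is unaffected by feedback.

**Lemma 2.2** *Under Assumptions A' and B, there are estimates $h_n$ with distinct levels, each a fixed function of finitely many running averages, such that a.s.*
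$$|h_n-h|^2=O(n^{-1}\log\log n),\qquad|h_{n+1}-h_n|=O(n^{-1}\log^{2N}n).$$

**Proof.** Let $\mathrm{He}_l$ be the Hermite polynomials. Let $\tau(y)$ list the functions $\mathrm{He}_l(y_1)$ for $0\le l<2N$, and $y_i\mathrm{He}_l(y_1)$ for $2\le i\le d$ and $0\le l<N$. Their integrals against $b^j$ are $(h_1^j)^l$ and $h_i^j(h_1^j)^l$.

Consider the map $\mathcal M(\pi,h)=\sum_j\pi^j\int\tau\,b^j\,d\lambda$ on the open set $\{\pi>0,\ h_1^1<\dots<h_1^N\}$ of $\mathbf R^{N+Nd}$. It is injective, because Vandermonde matrices are invertible. Its Jacobian is block triangular, and the diagonal blocks are ordinary or confluent Vandermonde matrices, with columns scaled by positive numbers. So $\mathcal M$ is a diffeomorphism onto an open set.

Let $\bar\tau_n=\frac1n\sum_{k\le n}\tau(Y_k)$. Define $h_n$ as the second component of $\mathcal M^{-1}(\bar\tau_n)$ when this exists, and as a fixed list of distinct levels otherwise.

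Let $\pi_n$ be the empirical law of $X_1,\dots,X_n$. By Assumption B and the martingale law of large numbers, $\liminf\pi_n^j\ge\varepsilon$. The observations emitted at the successive visits to $j$ are i.i.d. with density $b^j$. The law of the iterated logarithm therefore gives
$$|\bar\tau_n-\mathcal M(\pi_n,h)|^2=O(n^{-1}\log\log n).$$
Also $\bar\tau_{n+1}-\bar\tau_n=O(n^{-1}\log^{2N}n)$, since $Y_n=O(\log n)$. Both claims follow, because $\mathcal M^{-1}$ is Lipschitz near the compact set $\{\mathcal M(\pi,h):\varepsilon/2\le\pi^j\le1\}$. $\square$

Under Assumption A', we let $b_n$ be the Gaussian densities with levels $h_n$.

Start from any $\theta_0\in\Theta$ and from $R_0(a)=I$, and set
$$R_{n+1}(a)=R_n(a)+\tfrac\varepsilon2\,\mathbf 1_{\{U_n=a\}}\,u_nu_n^*,\qquad|\theta|_n^2=\sum_a\operatorname{tr}\big[Q_\theta^*(a)R_n(a)Q_\theta(a)\big].$$
The estimator is defined by
$$\theta_{n+1}=\Pi_{n+1}\big(\theta_n+R_{n+1}^{-1}H_{n+1}\big), \tag{9}$$
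where $R_{n+1}^{-1}$ acts block by block, and $\Pi_n$ is the projection on $\Theta$ for the norm $|\cdot|_n$. When $\Theta$ is a polytope, this projection is a convex quadratic program.

**Theorem 2.3** *Let Assumption B hold. For every initial law and every feedback law, the algorithm (2), (9) has the following properties.*

*(i) Under Assumption A,*
$$\mathbf E\Big[\sum_{k=1}^nK_k+\tfrac12|\theta_n-\alpha|_n^2\Big]\le\log N+N|\mathcal U|\Big(1+\frac{4\kappa^2}{\varepsilon^3}\log(1+n)\Big).$$

*(ii) Under Assumption A or A', for every $\eta>0$ and $a\in\mathcal U$, a.s.*
$$\sum_{k=1}^nK_k=O(\log^{1+\eta}n),\qquad|Q_{\theta_n}(a)-Q_\alpha(a)|^2=O\Big(\frac{\log^{1+\eta}n}{\lambda_{\min}(R_n(a))}\Big).$$

*(iii) Under Assumption A or A', if there is no input, then $\liminf\lambda_{\min}(R_n)/n>0$ a.s. In particular $\theta_n\to\alpha$ a.s.*

**Proof.** Put $D_n=\frac12|\theta_n-\alpha|_n^2$, $L_n=\sum_a\log\det R_n(a)$ and $\kappa_n=\sup|\psi_n|$. Under Assumption A, read $h_n-h$ as $0$.

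The projection does not increase the distance to $\alpha$, so
$$D_{n+1}\le D_n+\tfrac\varepsilon4|\tilde m_{n+1}-m_{n+1}|^2-\langle H_{n+1},\alpha-\theta_n\rangle+\tfrac12|r_{n+1}|^2\,u_n^*R_{n+1}^{-1}(U_n)u_n. \tag{10}$$
Here $|r_{n+1}|\le2\kappa_n/\varepsilon$, and
$$\tfrac\varepsilon2\,u_n^*R_{n+1}^{-1}(U_n)u_n=1-\frac{\det R_n(U_n)}{\det R_{n+1}(U_n)}\le L_{n+1}-L_n .$$

Since $\int\psi_nb_n^*\,d\lambda=I$, Pinsker's inequality gives $|\mathbf E[\Psi_{n+1}\mid\mathcal F_n]-m_{n+1}^\bullet|\le\kappa_n|h_n-h|$. Therefore
$$\big|\langle\mathbf E[H_{n+1}\mid\mathcal F_n]-\bar H_{n+1},\alpha-\theta_n\rangle\big|\le\frac{\kappa_n}\varepsilon|h_n-h|\,|\tilde m_{n+1}-m_{n+1}|\le\frac\varepsilon4|\tilde m_{n+1}-m_{n+1}|^2+\frac{\kappa_n^2}{\varepsilon^3}|h_n-h|^2 .$$
The components of $m^\bullet_{n+1}$ are at least $\varepsilon$. By (3), the sum in (4) is thus at least $\frac\varepsilon2|\tilde m_{n+1}-m_{n+1}|^2$, which absorbs the two terms with coefficient $\varepsilon/4$.

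Let $T_n=V_n+D_n+\sum_{k\le n}K_k$. Adding (4) to the conditional expectation of (10), we find
$$\mathbf E[T_{n+1}\mid\mathcal F_n]\le T_n+a_n,\qquad a_n=\frac{4\kappa_n^2}{\varepsilon^3}(L_{n+1}-L_n)+\Big(\frac12+\frac{\kappa_n^2}{\varepsilon^3}\Big)|h_n-h|^2 .$$

*(i)* It suffices to note that $D_0\le N|\mathcal U|$ and $L_n\le N|\mathcal U|\log(1+n)$.

*(ii)* The matrix $\Gamma$ in (1) is continuous in the levels, so $\kappa_n$ is a.s. bounded. By Lemma 2.2, $\sum_{k\le n}a_k=O(\log n\log\log n)$. Summation by parts gives $\sum_{k\ge2}a_k/\log^{1+\eta}k<\infty$ a.s.

The theorem of Robbins and Siegmund [17] states that a nonnegative adapted sequence has an a.s. finite limit if its conditional increments are bounded above by a nonnegative, adapted, a.s. summable sequence. We apply it to $T_n/\log^{1+\eta}n$.

*(iii)* Let $\hat{\mathbf E}$ denote integration of $(Z_{k+1},Y_{k+1})$ against $f_{k+1}$. For any $v\in\mathbf R^N$,
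$$\hat{\mathbf E}\big[(v^*u_{k+1})\,\psi_k^j(Y_{k+1})\big]=v^j\sum_zm_{k+1}^{j,z}.$$
By the Cauchy–Schwarz inequality,
$$\hat{\mathbf E}\,(v^*u_{k+1})^2\ge\varepsilon^2|v|^2/\kappa_k^2. \tag{11}$$
Pinsker's inequality then gives
$$\mathbf E[u_{k+1}u_{k+1}^*\mid\mathcal F_k]\ge\big(\varepsilon^2/\kappa_k^2-\sqrt{2K_{k+1}}\,\big)\,I .$$
By (ii), $\sum_{k\le n}\sqrt{K_k}=o(n)$ a.s. The law of large numbers for bounded martingale differences completes the proof. $\square$

### 2.3 The efficient estimator

We now consider the ordinary model, where $m_n$ is the usual prediction filter. We add a recursive form of the classical one–step correction. It uses the derivative of the filter, as in [11], but does not feed back into (9).

Let $\vartheta$ collect affine coordinates of $\theta$ on the affine hull of $\Theta$ and, under Assumption A', the levels. Let $\vartheta^\bullet$ be its true value, and $\vartheta_n$ the estimate of Section 2.2. With $\log$ and $\exp$ acting componentwise, define for $x\in\mathbf R^N$
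$$F(x,\vartheta,y)=\log\frac{Q_\theta^*\operatorname{diag}[b_\vartheta(y)]\exp x}{b_\vartheta^*(y)\exp x},\qquad\ell(x,\vartheta,y)=\log\frac{b_\vartheta^*(y)\exp x}{\mathbf 1^*\exp x}.$$
Put $x_n=\log m_n$ and $w_1=0$, and set
$$w_{n+1}=\partial_xF\,w_n+\partial_\vartheta F,\qquad g_n^*=\partial_x\ell\,w_n+\partial_\vartheta\ell, \tag{12}$$
where the derivatives are evaluated at $(x_n,\vartheta_{n-1},Y_n)$. The corrected estimator is computed from two running sums:
$$\bar\vartheta_n=J_n^{-1}\sum_{k=1}^n(g_kg_k^*\,\vartheta_{k-1}+g_k),\qquad J_n=I+\sum_{k=1}^ng_kg_k^* .$$
We write $\tilde O(\cdot)$ for a bound which holds a.s. up to a power of $\log n$.

**Theorem 2.4** *In the ordinary model, under Assumption B and either Assumption A or A', the Fisher information matrix $I_{\mathrm F}$ at $\vartheta^\bullet$ is nonsingular. For every $\theta_0\in\Theta$ and every initial law, $m_n-m_n^\bullet=\tilde O(n^{-1/2})$, and*
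$$\sqrt n\,(\bar\vartheta_n-\vartheta^\bullet)\Rightarrow\mathcal N(0,I_{\mathrm F}^{-1}).$$

**Proof.** *Step 1 : bounds.* Theorem 2.3 and Lemma 2.2 give $\vartheta_n-\vartheta^\bullet=\tilde O(n^{-1/2})$. By (9), $|\theta_{n+1}-\theta_n|\le|r_{n+1}|/\lambda_{\min}(R_{n+1})$. Hence $\vartheta_{n+1}-\vartheta_n=\tilde O(n^{-1})$.

Let $\omega(y)=1$ under Assumption A, and $\omega(y)=1+|y|$ under Assumption A'. Then $\omega(Y_n)=\tilde O(1)$. The functions $F$ and $\ell$ are differences of logarithms of sums of exponentials. For $\theta\in\Theta$ and bounded levels, their derivatives of order $i=1,2$ in $(x,\vartheta)$ are therefore bounded by $C\omega(y)^i$. Both $\partial_xF$ and $\partial_x\ell$ annihilate $\mathbf 1$.

Let $u$ be the probability vector proportional to $\operatorname{diag}[b_\vartheta(y)]\exp x$. Up to a matrix with identical rows, $\partial_xF$ is the stochastic matrix whose $(j,i)$ entry is $u^iQ_\theta^{i,j}/(Q_\theta^*u)^j\ge\varepsilon u^i$. With $\operatorname{osc}v=\max_iv^i-\min_iv^i$, it follows that
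$$\operatorname{osc}(\partial_xF\,v)\le(1-\varepsilon)\operatorname{osc}v. \tag{13}$$

Let $x_n^\bullet=\log m_n^\bullet$, and let $w_n^\bullet$ and $g_n^\bullet$ be given by (12) at $(x_n^\bullet,\vartheta^\bullet,Y_n)$. We have
$$x_{n+1}^\bullet=F(x_n^\bullet,\vartheta^\bullet,Y_n),\qquad x_{n+1}=F(x_n,\vartheta_{n-1},Y_n)+\tilde O(n^{-1}).$$
By (13), $w_n$, $w_n^\bullet$ and $g_n$ are $\tilde O(1)$. Applying (13) to the differences, we find in turn that $x_n-x_n^\bullet$, $w_n-w_n^\bullet$ and $g_n-g_n^\bullet$ are $\tilde O(n^{-1/2})$.

*Step 2 : linearization.* Let $\zeta_n=x_n^\bullet-x_n-w_n(\vartheta^\bullet-\vartheta_{n-1})$. Taylor's formula gives $\zeta_{n+1}=\partial_xF\,\zeta_n+\tilde O(n^{-1})$, so $\operatorname{osc}\zeta_n=\tilde O(n^{-1})$.

Let $\Lambda_n=f_n^\bullet(Y_n)/f_n(Y_n)$. A second application of Taylor's formula gives
$$\log\Lambda_n=g_n^*(\vartheta^\bullet-\vartheta_{n-1})+\tilde O(n^{-1}).$$
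Consequently
$$J_n(\bar\vartheta_n-\vartheta^\bullet)=-\vartheta^\bullet+\sum_{k\le n}g_k\big(1-g_k^*(\vartheta^\bullet-\vartheta_{k-1})\big)=\sum_{k\le n}\frac{g_k}{\Lambda_k}+\tilde O(1).$$

Given $\mathcal F_{k-1}$, regard $g_k$, $g_k^\bullet$ and $\Lambda_k$ as functions of $Y_k=y$. Since $\exp\ell(x,\vartheta,\cdot)$ is always a probability density, $\int g_kf_k\,d\lambda=\int g_k^\bullet f_k^\bullet\,d\lambda=0$. The densities $f_k$ and $f_k^\bullet$ have the same support. Hence $g_k/\Lambda_k-g_k^\bullet$ has conditional mean zero.

By Step 1, uniformly in $y$,
$$|g_k|\le\tilde O(1)\,\omega,\qquad|g_k-g_k^\bullet|\le\tilde O(k^{-1/2})\,\omega^2,\qquad|\log\Lambda_k|\le\tilde O(k^{-1/2})\,\omega .$$
As $\omega$ is constant or has Gaussian tails, the conditional variance of $g_k/\Lambda_k-g_k^\bullet$ is $\tilde O(k^{-1})$. The martingale law of large numbers gives
$$J_n(\bar\vartheta_n-\vartheta^\bullet)=\sum_{k\le n}g_k^\bullet+o(\sqrt n)\quad\text{a.s.} \tag{14}$$

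*Step 3 : the true score.* Since $Q_\alpha$ is positive, $(X_n,Y_n)$ can be coupled with its two–sided stationary version so that they agree after a finite time. Run the recursions for $x^\bullet$ and $w^\bullet$ on the stationary version, from time $-\infty$. By (13) they converge, and they produce a stationary, ergodic, square integrable sequence $g_n^\circ$, with $\sum_n|g_n^\bullet-g_n^\circ|<\infty$ a.s.

The variable $g_n^\circ$ is the score of $Y_n$ given the infinite past. It is a martingale difference, and its covariance is by definition $I_{\mathrm F}$, see [2]. The ergodic theorem gives $J_n/n\to I_{\mathrm F}$. The central limit theorem for stationary ergodic martingale differences gives $n^{-1/2}\sum_{k\le n}g_k^\bullet\Rightarrow\mathcal N(0,I_{\mathrm F})$.

*Step 4 : nonsingularity.* Suppose that $v^*I_{\mathrm F}v=0$, and denote by a dot the derivative along $v$ in the stationary version. Then a.s., for almost every $y$,
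$$\sum_j\big(\dot m_n^j+m_n^j\,(y-h^j)^*\dot h^j\big)\,b^j(y)=0,$$
where the term in $\dot h$ is absent under Assumption A. Gaussian densities with distinct means are linearly independent over the polynomials. So under either assumption $\dot h=0$, and $\dot m_n=0$ for all $n$.

Now (12) reduces to $\dot Q^*u_n=0$. By (11), applied to the true filter, $\mathbf E[u_nu_n^*]$ is positive definite. Hence $\dot Q=0$ and $v=0$. The theorem follows from (14). $\square$

## 3 Example

We return to the three–state example of [11], keeping its levels and its transition matrix, and letting the noise level vary:
$$Y_n=h(X_n)+\sigma W_n,\qquad h=(5,3,7),\qquad Q_\alpha=\begin{pmatrix}0.85&0.08&0.07\\0.4&0.5&0.1\\0.35&0.05&0.6\end{pmatrix}.$$
Here $\{W_n\}$ is standard Gaussian white noise, and $h$ and $\sigma$ are known. Fix $0<\varepsilon\le0.05$, and let $\Theta$ consist of all stochastic matrices with entries at least $\varepsilon$. Theorems 2.1, 2.3 and 2.4 apply for every $\sigma>0$.

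For a frozen $Q\in\Theta$ in the stationary regime, the contrasts of the RMLE and of the RCLSE are
$$K_{\rm ML}(Q)=\mathbf E\,K_0,\qquad K_{\rm CLS}(Q)=\tfrac12\,\mathbf E\Big|\sum_jh^j(m_0^j-m_0^{\bullet\,j})\Big|^2 .$$
By (13), both are continuous on $\Theta$.

**Proposition 3.1** *For all sufficiently large $\sigma$, each of $K_{\rm ML}$ and $K_{\rm CLS}$ has a local minimizer on $\Theta$, possibly on the boundary, which is different from $Q_\alpha$.*

**Proof.** After an affine change of the observations, $Y_n=\delta\,t(X_n)+W_n$, with $\delta=2/\sigma$ and $t=(0,-1,1)^*$. This only rescales $K_{\rm CLS}$. Let $\pi$ be the invariant law of $Q$, and let $c_k$ be the autocovariances of $t(X_n)$ under $Q$. The estimates below are uniform on $\Theta$ as $\delta\to0$.

Bayes' formula gives $|u_n-m_n|\le C\delta(1+|Y_n|)$ and
$$u_n-m_n=\delta\,(\operatorname{diag}m_n-m_nm_n^*)\,t\,Y_n+O(\delta^2(1+Y_n^2)).$$
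Moreover $m_0-\pi=\sum_{k\ge1}(Q^*)^k(u_{-k}-m_{-k})$, and $Q^*$ contracts zero–sum vectors by a factor $1-3\varepsilon$ in $\ell^1$. Therefore $m_0-\pi=O(\delta)$ in $L^4$, and
$$t^*m_0=t^*\pi+\delta\sum_{k\ge1}c_kW_{-k}+O(\delta^2)\quad\text{in }L^2. \tag{15}$$

*A barrier.* Let $l=(-2,1,1)^*$. If $l^*Qt=0$, then $Qt$ is a combination of $\mathbf 1$ and $t$. The sequence $c_k$ is then geometric, so $c_1c_3=c_2^2$. For $Q_\alpha$ we compute
$$\pi=(390,71,86)^*/547,\qquad l^*Q_\alpha t=0.17,\qquad547\,(c_1,c_2,c_3)\approx(75.289,\ 36.527,\ 17.873),$$
so that $547^2(c_1c_3-c_2^2)>11$. By (15), $K_{\rm CLS}\ge c\,\delta^4$ on the hyperplane $l^*Qt=0$, for some $c>0$.

The density $f_0$ is sub–Gaussian with variance factor $1+\delta^2$. The variational formula for relative entropy then gives $K_{\rm ML}\ge K_{\rm CLS}/(1+\delta^2)$.

*A point beyond the barrier.* With $\pi$ the invariant law of $Q_\alpha$, let $v$ be the multiple of $l/\pi$ such that $l^*v=1$, and let $P=I-2vl^*$. This is the orthogonal reflection of $L^2(\pi)$ which fixes $\mathbf 1$ and $t$. The matrix
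$$Q'=PQ_\alpha P\approx\begin{pmatrix}0.845&0.058&0.097\\0.359&0.587&0.054\\0.405&0.077&0.517\end{pmatrix}$$
belongs to $\Theta$. It has the same $\pi$ and the same $c_k$ as $Q_\alpha$, and $l^*Q't=-0.17$. By (15), $K_{\rm CLS}(Q')=O(\delta^6)$.

Since $f_0$ is at least $\varepsilon$ times the standard Gaussian density, the $\chi^2$ bound and the Hermite expansion give
$$K_0\le\frac1\varepsilon\sum_{k\ge1}\frac{\delta^{2k}}{k!}\Big(\sum_j(m_0^{\bullet\,j}-m_0^j)\,t(j)^k\Big)^2 .$$
At $Q'$, the inner sum is $O(\delta^2)$ in $L^2$ for $k=1$, and $O(\delta)$ uniformly for $k\ge2$. Hence $K_{\rm ML}(Q')=O(\delta^6)$.

For small $\delta$, the minimum of either contrast over $\Theta\cap\{l^*Qt\le0\}$ is therefore attained where $l^*Qt<0$. Such a point is a local minimizer on $\Theta$, and it differs from $Q_\alpha$. $\square$

## References

[1] A. ARAPOSTATHIS and S.I. MARCUS. Analysis of an identification algorithm arising in the adaptive estimation of Markov chains. *Mathematics of Control, Signals, and Systems*, 3(1):1–29, 1990.

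[2] P.J. BICKEL, Y. RITOV, and T. RYDÉN. Asymptotic normality of the maximum–likelihood estimator for general hidden Markov models. *The Annals of Statistics*, 26(4):1614–1635, 1998.

[3] X. BOYEN and D. KOLLER. Tractable inference for complex stochastic processes. In *Uncertainty in Artificial Intelligence*, 1998.

[4] J.M.C. CLARK, D.L. OCONE, and C. COUMARBATCH. Relative entropy and error bounds for filtering of Markov processes. *Mathematics of Control, Signals, and Systems*, 12:346–360, 1999.

[5] J.J. FORD and J.B. MOORE. Adaptive estimation of HMM transition probabilities. *IEEE Transactions on Signal Processing*, 46(5):1374–1385, 1998.

[6] D.J. FOSTER, Z. LI, T. LYKOURIS, K. SRIDHARAN, and É. TARDOS. Learning in games : robustness of fast convergence. In *Advances in Neural Information Processing Systems*, 2016.

[7] N. GOLOWICH, A. MOITRA, and D. ROHATGI. Learning in observable POMDPs, without computationally intractable oracles. arXiv:2206.03446, 2022.

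[8] E. HAZAN, A. AGARWAL, and S. KALE. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 69:169–192, 2007.

[9] A. KONTOROVICH, B. NADLER, and R. WEISS. On learning parametric–output HMMs. In *International Conference on Machine Learning*, pages 702–710, 2013.

[10] T.L. LAI and C.Z. WEI. Extended least squares and their applications to adaptive control and prediction in linear systems. *IEEE Transactions on Automatic Control*, 31(10):898–906, 1986.

[11] F. LEGLAND and L. MEVEL. Recursive estimation in hidden Markov models. In *Proceedings of the 36th Conference on Decision and Control*, 1997.

[12] B.G. LINDSAY. Moment matrices : applications in mixtures. *The Annals of Statistics*, 17(2):722–740, 1989.

[13] L. LJUNG. On positive real transfer functions and the convergence of some recursive schemes. *IEEE Transactions on Automatic Control*, 22(4):539–551, 1977.

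[14] R. MATTILA, V. KRISHNAMURTHY, and B. WAHLBERG. Recursive identification of chain dynamics in hidden Markov models using non–negative matrix factorization. In *Proceedings of the 54th Conference on Decision and Control*, pages 4011–4016, 2015.

[15] R. MATTILA, C.R. ROJAS, V. KRISHNAMURTHY, and B. WAHLBERG. Asymptotically efficient identification of known–sensor hidden Markov models. arXiv:1702.00155, 2017.

[16] E. MOSSEL and S. ROCH. Learning nonsingular phylogenies and hidden Markov models. *The Annals of Applied Probability*, 16(2):583–614, 2006.

[17] H. ROBBINS and D. SIEGMUND. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, pages 233–257. Academic Press, 1971.

[18] A. RUSSO, A.M. METELLI, and M. RESTELLI. Achieving $\tilde O(\sqrt T)$ regret in average–reward POMDPs with known observation models. In *Artificial Intelligence and Statistics*, 2025. arXiv:2501.18790.

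[19] W. SUN, A. VENKATRAMAN, B. BOOTS, and J.A. BAGNELL. Learning to filter with predictive state inference machines. In *International Conference on Machine Learning*, 2016. arXiv:1512.08836.

[20] V.B. TADIĆ. Analyticity, convergence and convergence rate of recursive maximum likelihood estimation in hidden Markov models. *IEEE Transactions on Information Theory*, 56(12), 2010. arXiv:0904.4264.

[21] T. WEISSMAN, E. ORDENTLICH, M.J. WEINBERGER, A. SOMEKH-BARUCH, and N. MERHAV. Universal filtering via prediction. *IEEE Transactions on Information Theory*, 53(4), 2007.
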